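# What Budget Does a Discount Campaign Need? The Approximation Threshold under Independent Cascades for Every Purchase Curve That Stays Below One

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a company wants its product to reach a given portion of a social network of $n$ users, and knows each user's purchase probability as a function of her discount. How small can the total discount be? Yang, Mao, Pei and He left this question open, and greedy methods answer it only within a factor logarithmic in $n$.

We determine the best polynomial-time factor under the Independent Cascade model for every nondecreasing, right-continuous curve $p$ with $p(0)=0$ and $p(1)<1$, when the expected spread may fall short of the target by one user. The factor is an explicit constant $\beta(p)$, which compares the concave envelope of $p$ with that of $-\ln(1-p)$. A randomized algorithm attains $(1+\epsilon)\beta(p)$ in every efficiently samplable triggering model, and every factor below $\beta(p)$ is NP-hard. The constant is 1 exactly when $-\ln(1-p)$ is concave.

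For curves that reach 1 only at full discount and have a nondecreasing hazard rate, the threshold is asymptotically $(\ln n)/\lambda$, where $\lambda=\sup_c p(c)/c$. For general submodular influence models, the factor $(1-\epsilon)\ln n$ remains NP-hard for every curve with $0<\lambda<\infty$.

## 1 Introduction

Influence maximization [15] asks which users of a social network should be turned into seeds so that a product spreads widely. In practice a company makes offers, and users may decline them. Yang, Mao, Pei and He [22] modeled this as continuous influence maximization (CIM). A user $u$ who is offered a discount $c_u$ becomes a seed with probability $p_u(c_u)$, and the curve $p_u$ may have any monotone shape.

Consider now a company that has a target instead of a budget. It must reach a given portion of the network at the least total discount. Yang et al. end their paper with this problem, and observe that the greedy solution for ordinary seeds does not readily carry over. With ordinary seeds the problem contains set cover, so a factor of $\ln n$ is unavoidable [8, 10]. One might expect uncertain purchases to make matters worse. We show that in the standard influence models uncertainty removes the logarithm, and we identify the constant that replaces it. Our contributions are as follows.

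First, we associate with each curve a number $\beta(p)$, its *hazard gap*. If $q=p(1)$ lies strictly between 0 and 1, then
$$1\le \beta(p)\le \frac1q\ln\frac1{1-q}.$$
The hazard gap equals 1 exactly when the cumulative hazard $-\ln(1-p)$ is concave.

Second, we give a randomized polynomial-time algorithm for efficiently samplable triggering models in which no purchase is certain. It spends at most $(1+\epsilon)\max_u\beta(p_u)$ times the optimal budget, and misses the target by at most one user in expectation. Curves may differ between users and need not be concave or continuous. If no offer is accepted with probability above 90%, for instance, a factor of 2.56 is achievable on networks of any size.

Third, we prove that the hazard gap is optimal for each individual curve. Under the Independent Cascade model, every factor below $\beta(p)$ is NP-hard, even when all users have the curve $p$.

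Last, we examine the two assumptions behind the constant factor. If purchase becomes certain at full discount and the hazard rate is nondecreasing, the threshold is asymptotically $(\ln n)/\lambda$, where $\lambda=\sup_c p(c)/c$. This covers all three curves in the experiments of [22]. If the influence function is only assumed to be submodular, the factor $(1-\epsilon)\ln n$ is NP-hard for every curve with $0<\lambda<\infty$.

Section 2 discusses earlier work and Section 3 defines the problem. Section 4 introduces the hazard gap. Sections 5 and 6 give the algorithm and the matching hardness result. Section 7 treats certain purchases and general influence models, and Section 8 concludes. All proofs are in the Appendix.

## 2 Related Work

Kempe et al. [15] introduced triggering models and analyzed greedy influence maximization, including marketing strategies with diminishing returns. Borgs et al. [6] represented influence by random hyper-edges.

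Yang et al. [22] allowed arbitrary monotone curves and computed stationary points by coordinate descent. We use two of their tools: uniform convergence on sampled hyper-edges, and the exchange of budget between two users. The latter is a form of the pipage rounding of Ageev and Sviridenko [1].

Wolsey [21] analyzed the greedy algorithm for submodular cover, and Goyal et al. [12] applied it to seed minimization. Soma and Yoshida [19] extended submodular cover to the integer lattice. Tang and Yuan [20] expressed discount allocation as a submodular problem on user–discount pairs. Together these methods give a factor $O(\log(1/\delta))$ when the target may be missed by $\delta n$ users, and hence $O(\log n)$ when it may be missed by one. We know of no better published bound for our problem. Our factor depends on neither $n$ nor $\delta$.

Barman et al. [4] obtained the closest sharp result. When each chosen set succeeds with a fixed probability $q$, they proved that maximum coverage has threshold $(1-e^{-q})/q$. They fix the budget, allow one kind of offer, and measure lost coverage. We fix the coverage, allow any curve, and measure additional budget. Filmus et al. [11] separated coverage from general submodular maximization by a constant factor. Our results give a separation by a factor of $\ln n$ for a covering problem.

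Measuring effort by hazard is classical in search theory [16], and the map $y\mapsto 1-e^{-y}$ underlies the convex rounding of Dughmi et al. [9]. Lotteries over prices are also standard; see Balkanski and Hartline [3].

Our reduction uses the long code of Bellare et al. [5]. Its list decoding follows the approach of Dinur et al. [7] to hypergraph vertex cover, and its use of several blocks of queries is related to Guruswami and Lee [13]. What we add is an analysis that gives the exact exponential rate at which hyper-edges remain uncovered.

## 3 Problem Definition

A network has a set $V$ of $n$ users, and $I(S)$ is the expected number of users activated by a seed set $S$. A *curve* is a nondecreasing, right-continuous function $p:[0,1]\to[0,1]$ with $p(0)=0$. Unlike [22], we require neither differentiability nor $p(1)=1$. Step curves model a finite pool of discounts. A cap on discounts is modeled by rescaling the discount axis.

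A configuration $C\in[0,1]^V$ has cost $|C|=\sum_u c_u$. Each user $u$ becomes a seed independently with probability $p_u(c_u)$, and $UI(C)$ is the resulting expected value of $I$. For an attainable target $Q$, the *budget minimization problem* is
$$\mathrm{OPT}(Q)=\min\{|C| : UI(C)\ge Q\}. \tag{1}$$

Since computing $UI$ is #P-hard in general [22], we allow a small error in the target. A configuration has *factor* $\alpha$ and *shortfall* $\Delta$ if
$$|C|\le\alpha\max\{\mathrm{OPT}(Q),B_0\}\quad\text{and}\quad UI(C)\ge Q-\Delta .$$
Here $B_0>0$ is the smallest budget of interest. It is given in binary and may be exponentially small. Curves are accessed by evaluation, and we count real arithmetic on their values at unit cost.

In a triggering model, let $h$ be the random set of users who can reach a uniformly random user along live edges. We call $h$ a *hyper-edge*. By [6, 22],
$$UI(C)=n\Big(1-\mathbb E_h\prod_{u\in h}\big(1-p_u(c_u)\big)\Big). \tag{2}$$
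We assume throughout that $h$ can be sampled in polynomial time. This holds for the Independent Cascade (IC) and Linear Threshold models.

| Notation | Description |
|---|---|
| $UI(C)$ | Expected spread of configuration $C$ |
| $H=-\ln(1-p)$ | Cumulative hazard of the curve $p$ |
| $\hat p,\ \hat H$ | Least concave majorants of $p$ and $H$ on $[0,1]$ |
| $\lambda=\sup_{c>0}p(c)/c$ | Largest purchase probability per unit of discount |
| $\beta(p)$ | Hazard gap (Eq. 4) |

Table 1: Main notation.

## 4 The Hazard Gap

### 4.1 Two Ways to Average a Curve

**Example 1.** Let $p(c)=3c/4$, and consider a follower who is activated by any of $2M$ users. If exactly half of them receive the full discount, she is missed with probability $4^{-M}$. If the same budget is spread evenly or at random, she is missed with probability $(5/8)^{2M}$. An even spread needs discount $2/3$ instead of $1/2$ to do equally well.

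A well-placed allocation thus averages hazards, whereas a random allocation averages probabilities. When many followers share their in-neighbors, a well-placed allocation can be hard to find. The hazard gap is the budget factor that compensates for not finding it.

A *lottery* is a random discount with finite support. We use the following standard facts about a bounded, nondecreasing, right-continuous function $g$ on $[0,1]$. Its least concave majorant $\hat g$ is continuous and nondecreasing. The *contact points*, where $\hat g=g$, form a closed set containing 0 and 1, and $\hat g$ is affine between consecutive contact points. Hence $\hat g(c)$ is the maximum of $\mathbb E g(X)$ over lotteries $X$ of mean $c$, and two support points suffice.

Put $\hat p(c)=p(1)$ for $c>1$. When $p(1)<1$, the function $1-e^{-\hat H}$ is a concave majorant of $p$, so
$$\hat p\le 1-e^{-\hat H}\quad\text{on }[0,1]. \tag{3}$$
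The *hazard gap* is the least horizontal stretch that reverses this inequality:
$$\beta(p)=\min\big\{\beta\ge1:\ \hat p(\beta c)\ge 1-e^{-\hat H(c)}\ \text{ for all }c\in[0,1]\big\}. \tag{4}$$
When $p(1)=1$, we set $\beta(p)=\infty$.

### 4.2 Properties

**Theorem 1** (Values of the hazard gap). *Let $p$ be a curve with $0<q=p(1)<1$.*

1. *$\beta(p)\le \frac1q\ln\frac1{1-q}$.*
2. *$\beta(p)=1$ if and only if $H$ is concave.*
3. *If $H(c)/c$ is nondecreasing, then $\beta(p)=H(1)/\lambda$.*

The condition in part 3 holds whenever $H$ is convex, that is, whenever the hazard rate is nondecreasing.

**Example 2.** The curves $qc$ and $qc^2$ attain the bound in part 1. The curve $1-e^{-ac}$ has hazard gap 1. The curves $q(2c-c^2)$ and $q\sqrt c$ have hazard gap 1 exactly when $q\le 1/2$.

The lotteries behind Eq. 4 may use discounts larger than the whole budget. The next lemma shows that such discounts are never needed.

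**Lemma 1** (Exchange). *Let $p(1)<1$ and $\tau\in[0,1]$. For every lottery $X$ on $[0,\tau]$ there is a lottery $Y$ on $[0,\tau]$ with*
$$\mathbb EY\le\beta(p)\,\mathbb EX\qquad\text{and}\qquad \mathbb E\,p(Y)\ge 1-e^{-\mathbb E H(X)} .$$

## 5 An Algorithm under Triggering Models

### 5.1 Relaxation and Rounding

We first treat a given budget $B$. For sampled hyper-edges $h_1,\dots,h_m$ and seed probabilities $x\in[0,1]^V$, define
$$\mathrm{miss}(x)=\frac1m\sum_{i=1}^m\prod_{u\in h_i}(1-x_u).$$

The relaxation gives each user a lottery $X_u$ over a grid of discounts, and credits her with its average hazard:
$$\text{minimize }\ \frac1m\sum_{i=1}^m\exp\Big(-\sum_{u\in h_i}\mathbb E H_u(X_u)\Big)\qquad\text{s.t. }\sum_u\mathbb EX_u\le(1+\epsilon)B. \tag{5}$$
Whatever the curves are, this program is convex in the probabilities of the lotteries. Lemma 1 turns the credited hazards into actual purchase probabilities. Pairwise exchanges then remove the lotteries.

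**Algorithm 1** Hazard Relaxation

**Input:** Network, curves, budget $B$, and $\epsilon,\delta\in(0,1]$
**Output:** Configuration $C$

1. Sample $m=\lceil 17n/\delta^2\rceil$ hyper-edges.
2. Let $\tau=\min(1,\epsilon B)$. Let $D$ consist of $\min(1,B)$ and all smaller nonnegative multiples of $\epsilon B/n$.
3. For each set $K$ of at most $1/\epsilon$ users, and each assignment to $K$ of discounts from $D$ with total at most $(1+\epsilon)B$:
   - (a) Solve Eq. 5 within additive error $\delta/4$, with $K$ fixed and all other lotteries on $D\cap[0,\tau]$.
   - (b) For each $u\notin K$, find a cheapest lottery $Y_u$ on $D\cap[0,\tau]$ with $\mathbb Ep_u(Y_u)\ge1-e^{-\mathbb EH_u(X_u)}$, using at most two support points.
   - (c) While two users have nonconstant lotteries, move expected budget between them until one lottery is constant, without increasing $\mathrm{miss}$.
   - (d) If a nonconstant lottery remains, give that user her larger discount.
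4. Return the configuration with the smallest $\mathrm{miss}$.

**Theorem 2** (Matching the optimal spread). *Fix $\epsilon>0$. Consider a triggering model with $p_u(1)\le q<1$ for all $u$, and let $\beta=\max_u\beta(p_u)$. Given $B$ and $\delta$, one can compute a configuration $C$ such that, with probability at least $1-2^{-n}$,*
$$|C|\le(1+\epsilon)\beta B\qquad\text{and}\qquad UI(C)\ge\max_{|C^*|\le B}UI(C^*)-\delta n .$$
*The running time is polynomial in the input size, $1/\delta$ and $\ln\frac1{1-q}$.*

Theorem 2 is also a statement about CIM itself: a constant multiple of the budget recovers the globally optimal spread, up to $\delta n$. Searching over $B$ solves our problem.

**Corollary 2.1** (Budget minimization). *Under the assumptions of Theorem 2, and with the same kind of time and probability bounds, budget minimization can be solved with factor $(1+\epsilon)\beta$ and shortfall $\delta n$. In particular, $\delta=1/n$ gives shortfall 1.*

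### 5.2 Several Targets

A campaign may have a separate target for each community, or for each of several candidate influence models. With ordinary seeds, this costs a factor logarithmic in the number of targets [14]. With concave curves that stay below one, it costs nothing extra.

**Corollary 2.2** (Several targets). *Suppose the curves in Theorem 2 are concave. Let polynomially many targets be given, each for the expected spread within some group of users under some triggering model. If a configuration of cost $B$ meets them all, then one can compute, with the same kind of time and probability bounds, a configuration of cost at most $(1+\epsilon)\beta B$ that meets each with shortfall $\delta n$.*

## 6 The Hazard Gap Is Optimal

**Theorem 3** (Hardness). *Let $p$ be any curve, and let $1\le\beta<\beta(p)$. There is a constant $\delta_0>0$ such that, given $B$, $Q$ and an IC network whose users all have the curve $p$, it is NP-hard to distinguish the following cases.*

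- *Yes: some configuration of cost at most $B$ has $UI(C)\ge Q$.*
- *No: every configuration of cost at most $\beta B$ has $UI(C)<Q-\delta_0n$.*

*The networks have two layers, and every edge has probability 1.*

The reduction hides the well-placed allocation of Example 1 in a Label Cover instance. Each vertex becomes a cloud of users, and each label suggests a way of distributing discounts in that cloud. A follower listens to many random users from each of several clouds. We delete a follower if two consistent labels would both give her an unusually poor sample.

A satisfying labeling then serves every remaining follower at nearly the average hazard. If no good labeling exists, the deletions help no cheap configuration by more than a constant factor. Such a configuration can only average probabilities.

**Corollary 3.1** (Threshold). *Let $\mathcal P$ be a nonempty family of curves with $\sup_{p\in\mathcal P}p(1)<1$. Consider budget minimization with shortfall 1 under the IC model, with curves from $\mathcal P$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the infimum of the factors $\alpha\ge1$ achievable in randomized polynomial time is $\sup_{p\in\mathcal P}\beta(p)$. In particular, an approximation scheme exists if and only if every curve in $\mathcal P$ has a concave cumulative hazard.*

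Yang et al. [22] also ask about an *expected budget*, in which a discount is paid only when it is accepted. An offer $c$ then costs $c\,p(c)$. For continuous $p$, define the curve
$$\tilde p(y)=\max\{p(c):c\,p(c)\le y\},$$
and assume that it can be evaluated together with a maximizing discount.

**Corollary 3.2** (Expected budget). *For continuous curves, Corollary 3.1 holds for the expected budget with $\tilde p$ in place of $p$. If $p$ is concave and $p(1)\le1/2$, then $\beta(\tilde p)=1$.*

## 7 Certain Purchases and General Influence Models

### 7.1 Curves That Reach One

Theorem 3 rules out every constant factor when $p(1)=1$. To describe the growth with $n$, define
$$\kappa=\sup_{0<c<1}\frac{c}{-\ln(1-\hat p(c))}.$$
Since $c\le\hat p(c)\le\lambda c$, we have $1/\lambda\le\kappa\le1$.

**Theorem 4** (Certain purchases). *Fix $\epsilon>0$. Let all users have a fixed curve $p$ with $\lambda<\infty$, $p(1)=1$, and $p(c)<1$ for $c<1$. Consider budget minimization with shortfall 1.*

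1. *In triggering models, factor $(\kappa+\epsilon)\ln n$ is achievable in randomized polynomial time for large $n$.*
2. *Under the IC model, factor $(1-\epsilon)(\ln n)/\lambda$ is NP-hard.*
3. *If $H(c)/c$ is nondecreasing on $(0,1)$, then $\kappa=1/\lambda$, so the two bounds match.*

For the curves $c^2$, $c$ and $2c-c^2$ used in [22], the thresholds are asymptotically $\ln n$, $\ln n$ and $\frac12\ln n$.

### 7.2 General Submodular Models

Much of [22] assumes only that $I$ is monotone and submodular. A constant factor is impossible in that generality, even for a curve such as $1-e^{-c}$, whose hazard gap is 1.

**Theorem 5** (General models). *Let $p$ be a curve with $0<\lambda<\infty$, and let $\epsilon>0$. Budget minimization with factor $(1-\epsilon)\ln n$ and shortfall 1 is NP-hard in the general threshold model of [15], even when all users have the curve $p$, and $I$ is monotone, submodular and computable in polynomial time.*

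## 8 Conclusions

When purchases are never certain, the approximability of budget minimization under independent cascades is determined by one number computed from the purchase curves. The same number measures how much additional budget an efficient algorithm needs in order to match the optimal spread in CIM.

Two questions remain. Our algorithm applies to the Linear Threshold model, but our lower bound does not, so a smaller factor may be possible there. Also, for curves that reach one and have $\kappa>1/\lambda$, Theorem 4 determines the order $\log n$ but not its coefficient.

## Appendix: Proofs

Write $R=1-p$ for the refusal probability and $\check R=1-\hat p$ for its convex envelope. Other auxiliary symbols are local to each proof.

### Proof of Theorem 1

*Part 1.* Let $\beta_0=\frac1q\ln\frac1{1-q}\ge1$. Given $c$, choose $a\le b$ and $w\in[0,1]$ with
$$c=(1-w)a+wb,\qquad \hat H(c)=(1-w)H(a)+wH(b).$$
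Put $s=R(b)/R(a)\in[1-q,1]$. If $s=1$, the discount $a$ already has purchase probability $1-e^{-\hat H(c)}$.

Otherwise, offer $b$ with probability $t=(1-s^w)/(1-s)$, and $a$ with the remaining probability. The refusal probability is $R(a)s^w=e^{-\hat H(c)}$. Since $\ln(1/s)/(1-s)$ is decreasing in $s$,
$$t\le w\,\frac{\ln(1/s)}{1-s}\le w\beta_0 .$$
The mean discount $a+t(b-a)$ is therefore at most $\beta_0c$.

*Part 2.* If $H$ is concave, then $1-e^{-\hat H}=p\le\hat p$, so $\beta(p)=1$.

Conversely, let $\beta(p)=1$, so that Eq. 3 holds with equality. Suppose $\hat H(c)>H(c)$ for some $c$. Then $\hat H$ is affine near $c$. Its slope is positive, since otherwise monotonicity of $H$ would make $c$ a contact point. Hence $\hat p=1-e^{-\hat H}$ is strictly concave near $c$. But $\hat p(c)>p(c)$, so $\hat p$ is affine near $c$, a contradiction.

*Part 3.* We have $p(c)\le H(c)\le cH(1)$. Thus $\lambda\le H(1)$ and $\hat H(c)=cH(1)$. Using $\hat p(c)\le\lambda c$ and letting $c\to0$ in Eq. 4 gives $\beta(p)\ge H(1)/\lambda$.

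For the reverse bound, take $c,a\in(0,1]$. If $a\ge c$, concavity gives $\hat p(c)\ge c\,p(a)/a$. If $a<c$, then $H(c)\ge cH(a)/a\ge c\,p(a)/a$. In both cases $\hat p(c)\ge1-e^{-c\,p(a)/a}$. Taking the supremum over $a$ gives
$$\hat p(c)\ge1-e^{-\lambda c}\qquad(0\le c\le1). \tag{6}$$
With $\beta=H(1)/\lambda$, this is the inequality in Eq. 4 whenever $\beta c\le1$. When $\beta c>1$, that inequality holds because $\hat p(\beta c)=q$. ∎

### Proof of Lemma 1

Write $\beta=\beta(p)$. Among lotteries on the support of $X$ with the same mean, one with at most two support points maximizes $\mathbb EH$. If it is constant, take it as $Y$. We may therefore assume that $X=b$ with probability $w\in(0,1)$, and $X=a<b$ otherwise. Put
$$G=R(a)^{1-w}R(b)^w .$$
We construct $Y$ on $[0,b]$ with $\mathbb ER(Y)\le G$ and $\mathbb EY\le\beta\,\mathbb EX$. Let $d$ be the largest contact point of $p$ in $[0,b]$.

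*Case 1: $R(d)\le G$.* Eq. 4 gives $\check R(\beta\,\mathbb EX)\le G$. Hence $\check R(c)\le G$ for $c=\min(d,\beta\,\mathbb EX)$. The value $\check R(c)$ is attained by a lottery of mean $c$ on the nearest contact points on either side of $c$. These lie in $[0,d]$.

*Case 2: $R(d)>G$.* Since $G\ge R(b)$, we have $d<b$. The function $\check R$ is affine on $[d,b]$ with negative slope. By convexity it is strictly decreasing on $[0,b]$. Put
$$a_-=\min(a,d),\qquad a_+=\max(a,d),$$
$$A=\Big(\frac{R(a_-)}{R(d)}\Big)^{1-w},\qquad s_0=\frac{\check R(b)}{R(d)},\qquad s=\frac{R(b)}{R(a_+)} .$$
Then $A\ge1$, $0<s_0\le s\le1$, $s_0<1$, and $G=R(a_+)As^w$.

We also have $s_0\le As_0^w\le1$. The upper bound follows from $G<R(d)$ if $a\le d$, and from $A=1$ if $a>d$. So there is $t\in[0,1]$ with
$$1-t+ts_0=As_0^w .$$
Let $Y=b$ with probability $t$, and $Y=a_+$ otherwise.

The concave function $v\mapsto Av^w-(1-t+tv)$ vanishes at $s_0$ and is nonnegative at 1. It is therefore nonnegative at $s$, which gives
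$$\mathbb ER(Y)=R(a_+)(1-t+ts)\le G .$$

To bound the cost, put $c_0=(1-t)d+tb$ and $c_1=(1-w)a_-+wb$. By Eq. 3, concavity of $\hat H$, and Eq. 4,
$$\check R(c_0)=R(a_-)^{1-w}\check R(b)^w\ge e^{-\hat H(c_1)}\ge\check R(\beta c_1).$$
Strict monotonicity gives $c_0\le\beta c_1$.

If $a\le d$, then $\mathbb EY=c_0$ and $\mathbb EX=c_1$, and we are done. If $a>d$, then $A=1$, and $s_0^w\le1-w+ws_0$ implies $t\ge w$. Hence
$$\mathbb EY=c_0+(1-t)(a-d)\le\beta c_1+(1-w)(a-d)\le\beta\,\mathbb EX. \qquad∎$$

### Proof of Theorem 2

We analyze Algorithm 1, and replace $\epsilon$ by $\epsilon/3$ at the end.

*Sampling.* We use the argument of [22, Theorem 11]. By Hoeffding's inequality and a union bound, except with probability $2^{n+1}e^{-m\delta^2/8}\le2^{-n}$, every set $S$ hits a fraction of the sample within $\delta/4$ of $I(S)/n$. Averaging over the random seed set gives
$$|1-\mathrm{miss}(x)-UI(C)/n|\le\delta/4 \tag{7}$$
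for all $C$ simultaneously, where $x_u=p_u(c_u)$.

*Relaxation.* Let $C^*$ be optimal for budget $B$, with seed probabilities $x^*$. Round its discounts up to $D$. This adds at most $\epsilon B$ to the cost and lowers no probability. Since $\tau\in D$, at most $1/\epsilon$ rounded discounts exceed $\tau$. In the iteration that fixes exactly these discounts, the rounded configuration is feasible for Eq. 5. Step (a) then finds a solution of value at most $\mathrm{miss}(x^*)+\delta/4$.

*Exchange.* In any iteration, apply Lemma 1 to $X_u$ and round the resulting lottery up to $D$. This shows that step (b) is feasible and that
$$\mathbb EY_u\le\beta\,\mathbb EX_u+\epsilon B/n .$$
Step (b) is a linear program with two constraints besides nonnegativity, so two support points suffice. Put $Y_u=X_u$ for $u\in K$, and let $x_u=\mathbb Ep_u(Y_u)$. Comparing term by term, $\mathrm{miss}(x)$ is at most the value found in step (a). The expected cost is at most $\beta(1+\epsilon)B+\epsilon B$.

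*Rounding.* Suppose $Y_u$ takes the values $a_u<b_u$, the latter with probability $t_u\in(0,1)$, and similarly for $v$. Add $\theta/(b_u-a_u)$ to $t_u$, and subtract $\theta/(b_v-a_v)$ from $t_v$. The expected cost is unchanged.

The probabilities $x_u$ and $x_v$ are affine in $\theta$ and move in opposite directions. Each product in $\mathrm{miss}$ is therefore concave in $\theta$. One endpoint of the feasible interval is thus no worse than $\theta=0$, and there one of the two lotteries is constant. Step (c) ends after fewer than $n$ exchanges.

Step (d) adds at most $\tau\le\epsilon B$ to the cost and does not increase $\mathrm{miss}$. Every candidate therefore costs at most $(1+3\epsilon)\beta B$. The returned candidate has $\mathrm{miss}$ at most $\mathrm{miss}(x^*)+\delta/4$, and two applications of Eq. 7 give the bound on its spread.

*Running time.* We have $|D|=O(n/\epsilon)$, so there are $(n/\epsilon)^{O(1/\epsilon)}$ iterations. Each minimizes a smooth convex function over a polytope of polynomial size. Its first and second derivatives are bounded by a polynomial in $n$ and $\ln\frac1{1-q}$, so a standard first-order method reaches error $\delta/4$ in the stated time. ∎

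### Proof of Corollary 2.1

Use one sample, and run the algorithm for $B=B_0(1+\epsilon)^j$, $j=0,1,\dots$, stopping after the first $B\ge n$. Return the cheapest output with $1-\mathrm{miss}\ge Q/n-\delta/2$.

By Eq. 7, every such output has shortfall at most $\delta n$. By the preceding proof, the first $B\ge\mathrm{OPT}(Q)$ produces one. This $B$ is at most $(1+\epsilon)\max\{\mathrm{OPT}(Q),B_0\}$. Rescale $\epsilon$. ∎

### Proof of Corollary 2.2

For a target $Q_j$ on a group $V_j$, Eq. 2 holds with $|V_j|$ in place of $n$ and with hyper-edges rooted at a uniform member of $V_j$. Draw a separate sample for each target, large enough for a union bound over the targets.

Take $K=\emptyset$ and $\tau=\min(1,B)$. In Eq. 5, minimize the maximum over $j$ of the $j$th objective minus $1-Q_j/|V_j|$. This program is convex, and its optimum is at most $\delta/4$. Solve it within $\delta/4$, perform step (b), and offer each user the discount $\mathbb EY_u$. Concavity gives $p_u(\mathbb EY_u)\ge\mathbb Ep_u(Y_u)$, so no hyper-edge in any sample is missed with higher probability than in the relaxation. Eq. 7 and the cost bound for step (b) finish the proof. ∎

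### Proof of Theorem 3

We use the following consequence of the PCP theorem and parallel repetition [2, 10, 18]. A Label Cover instance is a biregular bipartite graph with sides $A$ and $W$, with a map $\pi:[L]\to[L']$ on each edge. A labeling satisfies an edge $(a,w)$ if its map sends the label of $w$ to the label of $a$. For every $\sigma>0$ there are constants $L,L'$ for which it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than a $\sigma$ fraction of the edges.

**Step 1: constants.** We first find a finite set $\Omega$, maps $\chi:\Omega\to[0,1]$ and $\eta:\Omega\to[0,\infty)$, and a rational $\bar c\in(0,1)$ such that
$$R(\chi(\omega))\le e^{-\eta(\omega)}\ \text{ for all }\omega,\qquad \mathbb E\chi\le\bar c,\qquad \check R(\beta\bar c)>e^{-\bar\eta}. \tag{8}$$
Expectations here are over a uniform element of $\Omega$, and $\bar\eta=\mathbb E\eta$.

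If $p(1)<1$, then $\beta<\beta(p)$ gives a two-point lottery $X$ with $\check R(\beta\,\mathbb EX)>e^{-\mathbb EH(X)}$. It is nonconstant because $\beta\ge1$. By continuity of $\check R$, we may make its probabilities rational and choose a rational $\bar c$ slightly above its mean. Represent it as $\chi$, and put $\eta=H\circ\chi$.

If $p(1)=1$, choose $\bar c$ so small that $\check R(\beta\bar c)>0$. On a $\bar c$ fraction of $\Omega$, let $\chi=1$ and let $\eta$ be sufficiently large. Let both be zero elsewhere.

By Eq. 8 and continuity, there are $\xi,\gamma>0$, an integer $k\ge2$, and a rational $r$ such that
$$s:=\check R\big((1+\xi)\beta\bar c\big)\qquad\text{satisfies}\qquad e^{-(k-1)(\bar\eta-2\gamma)}\le r<s^k .$$
In particular $\bar\eta>2\gamma$. Let $\eta_*=\max\eta$, and put
$$\phi=\frac{\xi}{1+\xi},\qquad \Lambda=\frac{\eta_*^2}{s\gamma^2},\qquad \sigma=\frac{\phi^k}{k^2\Lambda^2}.$$
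This choice of $\sigma$ fixes $L$. Now choose an integer $M$, and after it an integer $D$, so large that
$$\frac{kL\eta_*^2}{M\gamma^2}\le\frac14,\qquad \phi^ks^{kM}\ge16r^M,\qquad \frac{(kM)^2}{sD}\le\frac14. \tag{9}$$
Finally, since $\hat p(c)\to0$ as $c\to0$, choose an integer $t_0\ge2$ with $\hat p(\beta/t_0)+1/t_0\le r^M$. All these constants depend only on $p$ and $\beta$.

**Step 2: the network.** For each $w\in W$, create a cloud of users $(w,z,i)$ with $z\in\Omega^L$ and $i\in[D]$. Let $N$ be the total number of these users. Consider the following experiment.

1. Choose $a\in A$ uniformly, and choose $k$ edges at $a$ independently and uniformly. Let their other endpoints be $w_1,\dots,w_k$ and their maps $\pi_1,\dots,\pi_k$.
2. For each $j$, draw $M$ users independently and uniformly from the cloud of $w_j$. These form *block* $j$.

A label $\ell$ is *low* in a block if the average of $\eta(z_\ell)$ over that block is less than $\bar\eta-2\gamma$. An outcome is *kept* if both of the following hold:

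- Its $kM$ users are distinct.
- There are no $j\ne j'$ and labels $\ell,\ell'$, low in blocks $j,j'$ respectively, with $\pi_j(\ell)=\pi_{j'}(\ell')$.

The experiment has polynomially many equally likely outcomes. Let $Z$ be their number, and $Z'$ the number kept. For each kept outcome create $t=t_0N$ *followers*, each with an edge of probability 1 from every user in the outcome. Set
$$B=\bar cN,\qquad Q=tZ'-tZr^M .$$
For a configuration $C$, define
$$U(C)=\mathbb E\Big[\mathbf 1_{\text{kept}}\prod_{u}R(c_u)\Big],$$
where the product is over the $kM$ draws. The expected number of followers with a seeded in-neighbor is exactly $tZ'-tZ\,U(C)$.

**Step 3: satisfiable instances.** Let $\ell(\cdot)$ be a satisfying labeling. Offer $(w,z,i)$ the discount $\chi(z_{\ell(w)})$, and offer the followers nothing. The cost is at most $B$.

In any outcome, all the labels $\ell(w_j)$ project to the label of $a$. So in a kept outcome, $\ell(w_j)$ is low in block $j$ for at most one $j$. By Eq. 8, the product of the refusal probabilities is at most
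$$e^{-(k-1)M(\bar\eta-2\gamma)}\le r^M .$$
Thus $U(C)\le r^M$ and $UI(C)\ge Q$.

**Step 4: short lists of labels.** Suppose now that no labeling satisfies more than a $\sigma$ fraction of the edges, and let $|C|\le\beta B$. Call $w$ *cheap* if the average discount in its cloud is at most $(1+\xi)\beta\bar c$. By Markov's inequality, at least a $\phi$ fraction of $W$ is cheap.

For cheap $w$, let $s_w$ be the average of $R(c_u)$ over its cloud. Since $\check R\le R$ and $\check R$ is convex and nonincreasing, $s_w\ge s$. Let $\mu_w$ be the distribution on the cloud proportional to $R(c_u)$. Its density with respect to the uniform distribution is at most $1/s$. Define
$$J_w=\{\ell:\ \mathbb E_{\mu_w}\eta(z_\ell)<\bar\eta-\gamma\},$$
and put $J_w=\emptyset$ if $w$ is not cheap.

We claim that $|J_w|\le\Lambda$. Let $Y=\sum_{\ell\in J_w}(\bar\eta-\eta(z_\ell))$. Under the uniform distribution its terms are independent and have mean zero, so $\mathbb EY^2\le|J_w|\eta_*^2$. Therefore
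$$\gamma^2|J_w|^2\le(\mathbb E_{\mu_w}Y)^2\le\mathbb E_{\mu_w}Y^2\le|J_w|\,\eta_*^2/s,$$
which proves the claim.

**Step 5: many choices of edges are good.** Say that edges $j\ne j'$ *clash* if $\pi_j(J_{w_j})$ and $\pi_{j'}(J_{w_{j'}})$ intersect. A fixed pair clashes with probability at most $\Lambda^2\sigma$.

To see this, label each $w$ by a uniform member of $J_w$. Independently, label each $a$ by choosing a uniform incident edge and projecting a fresh uniform member of the list at its other endpoint. Use arbitrary labels when lists are empty. The expected fraction of satisfied edges is at least the clash probability divided by $\Lambda^2$, and it is at most $\sigma$.

Call a choice of the $k$ edges *good* if all $w_j$ are cheap and no pair clashes. Given $a$, the vertices $w_j$ are independent and identically distributed, and each is uniform on $W$ unconditionally. By Jensen's inequality, they are all cheap with probability at least $\phi^k$. Hence
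$$\Pr[\text{good}]\ge\phi^k-\binom k2\Lambda^2\sigma\ge\phi^k/2 .$$

**Step 6: many followers are missed.** Fix a good choice of edges. By the definition of $\mu_w$,
$$\mathbb E\Big[\mathbf 1_{\text{kept}}\prod_uR(c_u)\ \Big|\ \text{edges}\Big]=\Big(\prod_{j=1}^ks_{w_j}^M\Big)\,{\Pr}_\mu[\text{kept}],$$
where under $\Pr_\mu$ the users of block $j$ are drawn independently from $\mu_{w_j}$.

Since no pair clashes, an outcome can fail to be kept in only two ways.

- Some label outside $J_{w_j}$ is low in block $j$. By Chebyshev's inequality, this has probability at most $\eta_*^2/(M\gamma^2)$ for each of the at most $kL$ possibilities.
- Some user is drawn twice. Each pair of draws coincides with probability at most $1/(sD)$.

Eq. 9 therefore gives $\Pr_\mu[\text{kept}]\ge1/2$, and
$$U(C)\ge\phi^ks^{kM}/4\ge4r^M .$$

**Step 7: the total spread.** It remains to count the users in the clouds and the followers who are seeded directly. The former number $N\le tZ/t_0$. There are at most $tZ$ followers, and their discounts total at most $\beta N$. By concavity of $\hat p$, at most $tZ\,\hat p(\beta/t_0)$ of them are seeds in expectation. These two terms sum to at most $tZr^M$, so
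$$UI(C)\le tZ'-4tZr^M+tZr^M=Q-2tZr^M .$$
The network has $n=N+tZ'<2tZ$ users. The theorem follows with $\delta_0=r^M$. ∎

### Proof of Corollary 3.1

The upper bound is Corollary 2.1. For the lower bound, let $1\le\alpha<\beta(p)$ for some $p\in\mathcal P$. Apply Theorem 3 with a rational $\beta\in[\alpha,\beta(p))$, and take $B_0=B$. Once $\delta_0n\ge1$, an algorithm with factor $\alpha$ and shortfall 1 distinguishes the two cases. Its output can be checked, because $UI$ is explicit on these networks. The last assertion follows from Theorem 1. ∎

### Proof of Corollary 3.2

An offer $c$ has expected cost $y=c\,p(c)$ and purchase probability at most $\tilde p(y)$. Conversely, $\tilde p(y)$ is attained by an offer of expected cost at most $y$. The two problems are therefore equivalent. Also $\tilde p(0)=0$, and $\tilde p$ is right-continuous by compactness, so it is a curve.

Let $p$ be concave with $0<q=p(1)\le1/2$; the zero curve is trivial. The function $g(x)=\min\{c:p(c)\ge x\}$ is convex on $[0,q]$, with $g(0)=0$. Reaching cumulative hazard $v$ has expected cost $x\,g(x)$, where $x=1-e^{-v}$. The right derivative of this cost with respect to $v$ is
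$$x(1-x)\Big(\frac{g(x)}x+g'_+(x)\Big),$$
which is nondecreasing for $x\le1/2$. So the cost is convex and increasing in the hazard. Its inverse, continued as a constant, is the cumulative hazard of $\tilde p$ and is concave. Theorem 1 gives $\beta(\tilde p)=1$. ∎

### A Reduction Used for Theorems 4 and 5

For every $\zeta>0$, given a set cover instance with $N$ elements, at most $N$ sets, and an integer $k$, it is NP-hard to distinguish whether $k$ sets suffice or more than $(1-\zeta)k\ln N$ are needed [8, 17].

Take an integer $J\le\lceil\ln^2N\rceil$ and a rational $J_0\in[1,J]$. For each set $A$, create a group $F_A$ of $J$ users. For each element $e$, create $W=\lceil J/\zeta\rceil$ followers with uniformly random thresholds and activation function
$$g_e(S)=1-\prod_{A\ni e}\Big(1-\min\{1,|S\cap F_A|/J_0\}\Big).$$
The network has $n=N^{1+o(1)}$ users. Set $Q=WN-1$.

Products of nonnegative, nonincreasing supermodular functions are supermodular. Hence $g_e$ is monotone and submodular, and so is the probability $1-\mathbf 1_{v\notin S}(1-g_e(S))$ that a follower $v$ of $e$ is active. Thus $I$ is monotone, submodular and computable in polynomial time.

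Suppose $UI(C)\ge Q-1$. Draw the seed set $S$, and then select each set $A$ independently with probability $\min\{1,|S\cap F_A|/J_0\}$. Since $\mathbb E|S|\le\lambda|C|$, at most $\lambda|C|/J_0$ sets are selected in expectation. If $U$ is the number of uncovered elements, then
$$WN-2\le UI(C)\le\lambda|C|+W(N-\mathbb EU).$$
So $\mathbb EU\le\zeta\lambda|C|/J_0+2$. Adding one set for each uncovered element shows that some cover has size at most $(1+\zeta)\lambda|C|/J_0+2$.

In the No case, for large $N$, every configuration with shortfall 1 therefore satisfies
$$|C|\ge(1-3\zeta)\,\frac{kJ_0}{\lambda}\ln n. \tag{10}$$

### Proof of Theorem 4

*Part 1.* Let $\delta=1/(2n)$, $T=\ln(1/\delta)$, and $p_\delta=(1-\delta)p$. For all $x_u\in[0,1]$,
$$1-\prod_u\big(1-(1-\delta)x_u\big)\ge(1-\delta)\Big(1-\prod_u(1-x_u)\Big).$$
By Eq. 2, replacing $p$ by $p_\delta$ lowers any spread by at most $1/2$. Apply Corollary 2.1 to $p_\delta$ with target $Q-1/2$ and shortfall $1/2$. Under the true curve its output has spread at least $Q-1$. It remains to show that $\beta(p_\delta)\le(\kappa+o(1))T$.

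Fix $\zeta\in(0,1)$, and let $H_\delta\le\min(H,T)$ be the cumulative hazard of $p_\delta$. For $c\le1-\zeta$,
$$H(c)\le \frac{p(c)}{1-p(c)}\le\frac{\lambda c}{1-p(1-\zeta)} .$$
For $c>1-\zeta$, we have $H_\delta(c)\le Tc/(1-\zeta)$. So for large $n$,
$$\hat H_\delta(c)\le\min\{T,\ Tc/(1-\zeta)\}.$$

The definition of $\kappa$ gives $\hat p(\kappa y)\ge1-e^{-y}$ for all $y\ge0$. We claim that for large $n$,
$$(1-\delta)\,\hat p\big((1+\zeta)\kappa y\big)\ge1-e^{-y}\qquad(0\le y\le T).$$
If $\kappa y\ge1$, the left side equals $1-e^{-T}$. On $(0,1/\kappa]$, the ratio $(1-e^{-(1+\zeta)y})/(1-e^{-y})$ is bounded below by a constant greater than 1, which absorbs the factor $1-\delta$. This proves the claim.

Taking $y=\hat H_\delta(c)$ yields $\beta(p_\delta)\le\frac{1+\zeta}{1-\zeta}\kappa T$.

*Part 2.* Use the reduction above with $J=J_0=1$. It is an IC network with edges of probability 1. In the Yes case, $k$ full discounts reach the target. Compare this cost with Eq. 10 and take $\zeta$ small.

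*Part 3.* The proof of Eq. 6 applies for $c<1$ and gives $\kappa\le1/\lambda$. The reverse inequality was noted in Section 7.1. ∎

### Proof of Theorem 5

Choose $c_0>0$ and a rational $\rho$ with $(1-\zeta)\lambda c_0\le\rho<p(c_0)$. Use the reduction above with $J=\lceil\ln^2N\rceil$ and $J_0=\rho J$, which is at least 1 for large $N$.

In the Yes case, offer $c_0$ to every user in the groups of the $k$ covering sets. By Hoeffding's inequality, all these groups contain at least $J_0$ seeds, except with probability $Ne^{-\Omega(\ln^2N)}$. On that event every follower is activated, so $UI(C)\ge WN-1=Q$ for large $N$. The cost is
$$kJc_0\le\frac{kJ_0}{(1-\zeta)\lambda}.$$
By Eq. 10, the costs in the two cases differ by a factor of at least $(1-4\zeta)\ln n$. Take $\zeta<\epsilon/4$. ∎
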